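# Timing Without Covers: A Counting Proof of the Timing-Aware Estimation Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that commits to an action for several steps sees where a Markov chain ends, but not how it got there. Zhou et al. (2024) fit one transition matrix per action to such data by maximum likelihood. Their main result bounds the error at all $K$ delays by $S\sqrt{A\log(K/\delta)/n}$, up to suppressed logarithms. Their proof uses optimistic covers, a decoupling lemma and a Hellinger-type inequality. We give a much shorter proof that uses none of these: leave out one delay, count the transition tables of the unobserved paths, and apply Pinsker's inequality. The resulting bound is smaller than theirs by a factor of $\sqrt A$. A weighted version of the argument also removes the suppressed logarithms.

## 1 INTRODUCTION

A clinic's records show a patient's condition at each visit and nothing in between. One patient returns after a week and another after three months. If the disease follows a Markov chain, both records carry information about the same weekly transition matrix, and it is natural to fit that matrix to all of them at once. Multi-state models for panel data are routinely fitted in this way (Jackson, 2011).

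Zhou et al. (2024) brought this estimator to reinforcement learning, in a setting where the agent chooses the time until its next observation. They proved that its error depends only logarithmically on the number of available delays. The difficulty is that the estimator has no closed form and couples all the delays. It might accept a poor fit at one delay in exchange for small gains at many others.

In this work, we bound that exchange directly. What the estimator loses at one delay is at most what any matrix could gain at the rest. This gain is small because the probability of the unobserved paths depends only on their table of transition counts, and there are few such tables. These two observations prove the result of Zhou et al. with a better explicit bound (Theorem 1). A separate refinement proves it with no suppressed logarithms (Theorem 2). Both proofs use only textbook inequalities.

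## 2 TIMING-AWARE ESTIMATION

**Model** There are $S$ states, $A$ actions, and delays $k\in\{1,\dots,K\}$. Each action $a$ has an unknown $S\times S$ stochastic matrix $P_a$. Holding $a$ for $k$ steps from state $s$ leads to a state with distribution $P_a^k(s,\cdot)$, where $P_a^k$ is the matrix power. Nothing further is assumed about $P_a$.

**Definition 1** (Generative setting)**.** *For each triple $(s,a,k)$, the data contain $n$ draws $X_{s,a,k,1},\dots,X_{s,a,k,n}$ from $P_a^k(s,\cdot)$. All draws are independent.*

**Estimator** The *timing-aware* estimator is any maximizer of the likelihood over tuples of stochastic matrices:

$$(\widehat P_a)_a\in\operatorname*{argmax}_{(Q_a)_a}\ \prod_{s,a,k,i}Q_a^k(s,X_{s,a,k,i}).\tag{1}$$

A maximizer exists by compactness.

**The result to be proved** The main guarantee of Zhou et al. (2024) is their Lemma 3. It states that, with probability at least $1-\delta$,

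$$\varepsilon:=\max_{s,a,k}\big\|\widehat P_a^k(s,\cdot)-P_a^k(s,\cdot)\big\|_1\ \lesssim\ S\sqrt{\frac{A\log(K/\delta)}{n}}.\tag{2}$$

Their reward and policy bounds then take $\varepsilon$ as an input. The symbol $\lesssim$ suppresses logarithms. The explicit bound given by their Appendix A.2 is

$$\varepsilon^2\le\frac{12S^2A\log(S^2AK^2n/\delta)}{n}+\frac6n+\frac1{SAKn^2}.\tag{3}$$

We will bound the quantities

$$\mathrm{err}_{a,k}:=\sum_s\big\|\widehat P_a^k(s,\cdot)-P_a^k(s,\cdot)\big\|_1^2,$$

which suffices because $\varepsilon^2\le\max_{a,k}\mathrm{err}_{a,k}$. Throughout, $\delta\in(0,1)$ and logarithms are natural.

## 3 RELATED WORK

The only earlier proof of (2) that we know is that of Zhou et al. (2024). It follows the bracketing approach to maximum likelihood (Wong and Shen, 1995), in the form used in reinforcement learning (Agarwal et al., 2020; Liu et al., 2022). It covers the model from above by finitely many unnormalized kernels, tracks the rounding error through matrix powers, applies a decoupling lemma, converts a Hellinger affinity to an $\ell_1$ distance, and tunes the scale of the cover. Recent likelihood analyses of hidden-state models also discretize the parameter space (Pham et al., 2026; Zhang et al., 2026).

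Our tools come from universal compression. Lemma 1 bounds the sum of maximized likelihoods introduced by Shtarkov (1987), using the method of types (Csiszár, 1998). Passing to hidden paths is a standard step for hidden Markov models (Liu and Narayan, 1994; Gassiat and Boucheron, 2003; Han et al., 2024), and we claim no novelty for that lemma.

Counting and Shtarkov sums have also been applied to estimation. Acharya et al. (2017) analyze maximum likelihood by counting possible observations, and Grünwald and Mehta (2019) bound excess risk by a generalized Shtarkov complexity. Awasthi et al. (2021) note that the Shtarkov sum controls the maximized likelihood ratio, although their error theorem uses a cover. Our contribution is to observe that, in the generative setting, leaving out one delay turns this control directly into an error bound.

The weighted sum in Lemma 2 is the normalizer of conditional, or "luckiness", normalized maximum likelihood (Grünwald, 2007). Its proof is a regret calculation for the add-one rule. It uses the be-the-leader comparison (Kalai and Vempala, 2005) and one-step normalization (Roos and Rissanen, 2008). The multinomial bound (6) that we deduce from it is known in sharper form from Agrawal (2020), who also compares with a mixture of the empirical and true distributions. None of these results is assumed below.

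## 4 METHODS

### 4.1 Leaving Out One Delay

Fix an action and drop it from the notation. The letter $Q$ always ranges over $S\times S$ stochastic matrices. For stochastic $F$ and $Q$, let

$$D(F\|Q)=\sum_{s,t}F(s,t)\log\frac{F(s,t)}{Q(s,t)}\in[0,\infty]$$

be the sum of the relative entropies of their rows, where terms with $F(s,t)=0$ vanish. Let $F_k(s,t)$ be the fraction of the $n$ draws from state $s$ at delay $k$ that equal $t$. Define the *misfit* of $Q$ at delay $k$ by

$$d_k(Q)=nD(F_k\|Q^k).$$

The likelihood in (1) has one factor per action, and this action's factor is a positive multiple of $\exp(-\sum_jd_j(Q))$. Hence $\sum_jd_j(\widehat P)\le\sum_jd_j(P)$, and the right side is almost surely finite. Isolating the $k$-th term gives

$$d_k(\widehat P)\le d_k(P)+\sum_{j\ne k}\big(d_j(P)-d_j(\widehat P)\big).\tag{4}$$

Misfit controls error through Pinsker's inequality, $\|p-q\|_1^2\le2\,\mathrm{KL}(p\|q)$ (Cover and Thomas, 2006). Comparing the rows of both $\widehat P^k$ and $P^k$ with those of $F_k$, and using $(x+y)^2\le2x^2+2y^2$, we get

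$$n\cdot\mathrm{err}_k\le4d_k(\widehat P)+4d_k(P).\tag{5}$$

### 4.2 Likelihood Ratios With Hidden Paths

Both terms on the right of (4) are log-likelihood ratios in experiments of the following kind.

**Definition 2** (Endpoint experiment)**.** *A chain with transition matrix $G$ is run finitely many times, independently, from fixed starting states and for fixed numbers of steps. The total number of steps is $T$. Only the list $X$ of final states is observed. The likelihood ratio is $\Lambda(Q)=p_Q(X)/p_G(X)$, where $p_Q$ denotes probability under transition matrix $Q$.*

We use two instances.

- **(E1)** The draws at delay $k$, viewed as one-step runs of $G=P^k$. Here $T=nS$ and $\log\Lambda(Q)=d_k(P)-nD(F_k\|Q)$.
- **(E2)** The draws at the delays in a set $J$, viewed as runs of $G=P$. Here $T\le nSK^2$ and $\log\Lambda(Q)=\sum_{j\in J}(d_j(P)-d_j(Q))$. If $J$ is empty, then $T=0$ and $\Lambda=1$.

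**Lemma 1.** *In any endpoint experiment,*

$$\mathbb E\max_Q\Lambda(Q)\le(T+1)^{S^2-1}.$$

This is the only lemma needed for Theorem 1.

### 4.3 Analysis

All proofs are in Appendix A. Applying Lemma 1 to each term on the right of (4) gives the main result.

**Theorem 1.** *In the generative setting, with probability at least $1-\delta$, every maximizer in (1) satisfies*

$$\max_{a,k}\mathrm{err}_{a,k}\le\frac{12S^2\log(S^2AK^2n/\delta)}{n}.$$

This is the first term of (3) divided by $A$. Theorem 1 therefore proves the result of Zhou et al. for the same estimator, under the same assumptions, with a smaller explicit bound.

One can also ask for (2) exactly as displayed, with only a constant suppressed. The covering proof in Zhou et al. does not give this. To obtain it, we penalize matrices that are far from a reference matrix.

**Lemma 2.** *In any endpoint experiment, for any fixed stochastic matrix $B$ and any $\beta>0$,*

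$$\mathbb E\max_Q\Lambda(Q)e^{-\beta D(B\|Q)}\le\Big(1+\frac{T}{\beta S}\Big)^{S(S-1)}.$$

With $\beta=n/2$, the sample size cancels on the right. With $B=F_1$, the penalty is half the misfit at delay one, which is already part of the objective in (1).

**Theorem 2.** *In the generative setting, with probability at least $1-\delta$, every maximizer in (1) satisfies*

$$\max_{a,k}\mathrm{err}_{a,k}\le\frac{56}{n}\Big(S(S-1)\log(3K^2)+\log\frac{2AK}{\delta}\Big).$$

*In particular, if $K/\delta\ge2$, then on the same event*

$$\varepsilon\le15\,S\sqrt{\frac{A\log(K/\delta)}{n}}.$$

The condition $K/\delta\ge2$ excludes only $K=1$ with $\delta>1/2$, where no absolute constant works. Indeed, if $S=2$, $A=K=n=1$ and both rows of $P$ are uniform, then $\varepsilon=1$ surely, while $\log(1/\delta)\to0$ as $\delta\to1$.

## 5 DISCUSSION

The counting proof shows where the logarithmic dependence on $K$ comes from. Longer delays lengthen the hidden paths, but the table that summarizes them still has $S^2$ entries. The proof never approximates the estimator, so it needs no perturbation bound for matrix powers.

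The argument also covers the *timing-naive* estimator of Zhou et al., which is the empirical matrix $F_{a,k}$. By (6) below, Markov's inequality and Pinsker's inequality, with probability at least $1-\delta$,

$$\max_{a,k}\sum_s\big\|F_{a,k}(s,\cdot)-P_a^k(s,\cdot)\big\|_1^2\le\frac8n\Big(S(S-1)\log3+\log\frac{AK}\delta\Big).$$

The factor $\sqrt K$ in their Lemma 2 is therefore unnecessary. Comparing their two upper bounds does not by itself separate the estimators in worst-case error.

The covering proof has two by-products that are not part of (2), and we do not reprove them. One is a bound on the squared errors summed over all actions and delays. The other is a general likelihood bound for adaptively collected data.

## A Proofs for Section 4

### A.1 Proof of Theorem 1

If $S=1$ the error is zero, so assume $S\ge2$. Put $m=S^2AK^2n/\delta$ and $u=S^2\log m$.

For each $(a,k)$, consider (E1), and (E2) with $J=\{j:j\ne k\}$. Both have $T+1\le m$. By Lemma 1 and Markov's inequality, each has $\max_Q\log\Lambda(Q)>u$ with probability at most $1/m\le\delta/(2AK)$. So with probability at least $1-\delta$, for all $(a,k)$,

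$$d_k(P)\le u\qquad\text{and}\qquad\max_Q\sum_{j\ne k}\big(d_j(P)-d_j(Q)\big)\le u,$$

where the first inequality takes $Q=F_k$ in (E1). Now (4) gives $d_k(\widehat P)\le2u$, and (5) gives $n\cdot\mathrm{err}_k\le12u$. □

*Proof of Lemma 1.* Let $x$ range over lists of endpoints and $z$ over lists of complete paths. Since $p_Q(x)$ is the sum of $p_Q(z)$ over those $z$ that end at $x$,

$$\mathbb E\max_Q\Lambda(Q)\le\sum_x\max_Qp_Q(x)\le\sum_z\max_Qp_Q(z).$$

Let $N_z(s,t)$ count the steps from $s$ to $t$ in $z$, so that $p_Q(z)=\prod_{s,t}Q(s,t)^{N_z(s,t)}$, with $0^0=1$. All $z$ with the same table $N_z$ share a maximizing $Q$. Their terms are probabilities of distinct outcomes under that one matrix, so they sum to at most 1. A table has $S^2$ nonnegative integer entries with sum $T$, so there are at most $(T+1)^{S^2-1}$ tables. □

### A.2 Proof of Theorem 2

We follow A.1, using Lemma 2 with $\beta=n/2$ in place of Lemma 1.

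**The delay left out** In (E1), write $F=F_k$ and $G=P^k$, take $B=G$, and let $H=(F+G)/2$. Then

$$D(F\|H)\le\tfrac12D(F\|G),\qquad D(F\|H)+D(G\|H)\le D(F\|G).$$

The first inequality is convexity in the second argument. For the second, $D(F\|Q)+D(G\|Q)$ equals $2D(H\|Q)$ plus a constant, so it is no larger at $Q=H$ than at $Q=G$. Averaging the two inequalities gives

$$\log\Lambda(H)-\tfrac n2D(G\|H)=n\Big(D(F\|G)-D(F\|H)-\tfrac12D(G\|H)\Big)\ge\tfrac14d_k(P).$$

Since $T/(\beta S)=2$, Lemma 2 yields

$$\mathbb E\,e^{d_k(P)/4}\le3^{S(S-1)}.\tag{6}$$

**The other delays** In (E2), take $J=\{2,\dots,K\}\setminus\{k\}$. These draws are independent of $F_1$, so we may condition on $F_1$ and take $B=F_1$. Since $T/(\beta S)\le2K^2$, Lemma 2 yields

$$\mathbb E\,e^{Z_k}\le(3K^2)^{S(S-1)},\qquad Z_k:=\max_Q\Big\{\sum_{j\in J}\big(d_j(P)-d_j(Q)\big)-\tfrac12d_1(Q)\Big\}.\tag{7}$$

**Combining the bounds** Put $v=S(S-1)\log(3K^2)+\log(2AK/\delta)$. By (6), (7), Markov's inequality and a union bound, with probability at least $1-\delta$ we have $d_k(P)\le4v$ and $Z_k\le v$ for all $(a,k)$. On this event, (4) gives

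$$\begin{aligned}
\tfrac12d_1(\widehat P)&\le d_1(P)+Z_1\le5v,\\
d_k(\widehat P)+\tfrac12d_1(\widehat P)&\le d_k(P)+d_1(P)+Z_k\le9v\qquad(k\ge2).
\end{aligned}$$

Thus $d_k(\widehat P)\le10v$ for every $k$, and (5) gives $n\cdot\mathrm{err}_k\le56v$.

Finally, suppose $K/\delta\ge2$. Then $3K^2\le(K/\delta)^4$ and $2A\le2^A\le(K/\delta)^A$. Therefore

$$v\le\big(4S(S-1)+A+1\big)\log(K/\delta)\le4S^2A\log(K/\delta),$$

and the last claim follows from $56\cdot4<15^2$. □

*Proof of Lemma 2.* For a nonnegative matrix $M$ with positive row sums $m_s$, define

$$\Phi(M)=\max_Q\prod_{s,t}Q(s,t)^{M(s,t)},\qquad\Psi(M)=\frac{\Phi(M)}{\prod_sm_s^{S-1}}.$$

Because relative entropy is nonnegative, the maximum is attained at $Q(s,t)=M(s,t)/m_s$. In particular,

$$e^{-\beta D(B\|Q)}=\frac{\prod_{s,t}Q(s,t)^{\beta B(s,t)}}{\Phi(\beta B)}.$$

Passing to complete paths as in Lemma 1 gives

$$\mathbb E\max_Q\Lambda(Q)e^{-\beta D(B\|Q)}\le\sum_z\frac{\Phi(\beta B+N_z)}{\Phi(\beta B)}.\tag{8}$$

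Let $E_{st}$ be the matrix with a 1 in position $(s,t)$ and zeros elsewhere. The maximizer for $M+E_{st}$ has $(s,t)$ entry $(M(s,t)+1)/(m_s+1)$. After one copy of this factor is removed, the remaining product is at most $\Phi(M)$. Summing over $t$ and using Bernoulli's inequality,

$$\sum_t\Phi(M+E_{st})\le\Phi(M)\,\frac{m_s+S}{m_s+1}\le\Phi(M)\Big(\frac{m_s+1}{m_s}\Big)^{S-1}.$$

Hence $\sum_t\Psi(M+E_{st})\le\Psi(M)$ for every state $s$.

List the $T$ steps of $z$ in order, run after run. Each step leaves a state $s$ determined by the earlier steps and the fixed starting states, and adds some $E_{st}$ to the table. Summing out the steps from last to first therefore gives

$$\sum_z\Psi(\beta B+N_z)\le\Psi(\beta B)=\frac{\Phi(\beta B)}{\beta^{S(S-1)}}.$$

The row sums of $\beta B+N_z$ have mean $\beta+T/S$, so the AM–GM inequality gives

$$\Phi(\beta B+N_z)\le(\beta+T/S)^{S(S-1)}\,\Psi(\beta B+N_z).$$

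Substituting the last two displays into (8) proves the lemma. □
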